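\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cW}{\mathcal W}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{A characterization of the couplings that ensure convergence in time-varying undirected networks with convex local objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
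Networks of finitely many agents in $\R^m$ are studied, in which each agent descends a convex objective, the objectives have a common minimizer, and the gains and couplings on the undirected edges vary arbitrarily in time. The couplings come from a prescribed, possibly infinite, family of maximal monotone mappings that have a zero at the origin and share a domain. One local inequality on the family is shown to be necessary and sufficient for the convergence of all complete solutions of all such networks. For positive semidefinite matrix weights, and for powers of seminorms, the inequality holds exactly when the family is generated by finitely many fixed linear forms, up to a uniformly bounded factor. An integral criterion for consensus follows. For a semialgebraic set of matrix weights, the same condition is necessary even without local objectives: its failure is always exhibited by three agents, though not always by two.
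\end{abstract}

\section{Introduction}

This note determines which interactions between agents can be switched arbitrarily, over an undirected graph, without destroying convergence. For linear protocols with symmetric scalar weights no restriction is needed. Every solution converges, and the edges whose weights have infinite integral decide which agents agree in the limit; see \cite{Moreau,CZZ,HT}, and \cite{TN} for the related infinite flow property. Convex local objectives with a common minimizer were added in \cite{SJH,SPJ}. Goebel and Sanfelice \cite{GS} explained many results of this kind by one theorem: switching among \emph{finitely many} constrained steepest descents of real-valued convex functions with a common minimizer yields convergent solutions. They also allowed time dependence, provided that each mode has a fixed set of minimizers and obeys uniform upper and lower bounds.

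Much less is known when the couplings range over an infinite set, even for the linear protocols with matrix weights of \cite{Trinh}. The closest results, in \cite{Pan1,Pan2}, assume a dwell time. They treat periodic switching or finitely many graphs, or else require the transition matrices to contract uniformly over a sequence of time windows. Finiteness is also the standing assumption in the related work \cite{GT} on products of relaxed projections. None of these results says how far finiteness can be relaxed.

The answer given here has three parts. Theorem \ref{main} concerns an arbitrary family of maximal monotone couplings with a zero at the origin and a common domain. It shows that a local inequality, called the radial condition, is equivalent to convergence of all networks whose convex local objectives have a common minimizer. Theorem \ref{rigid} shows that for matrix weights and powers of seminorms this condition forces the family to be finitely generated up to a bounded factor. For these couplings, then, the finiteness in \cite{GS} is necessary in a precise sense. Theorem \ref{linear} removes the local objectives from this converse when the couplings form a semialgebraic set of matrix weights. Convergence of all linear networks with such weights is equivalent to convergence of those with three agents, and it is decidable. For sets of weights that are not semialgebraic, mere convergence without local objectives is not characterized here.

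The sufficiency proof is a short, local form of the argument by nonincreasing distances used in \cite{GS}. Most of the work goes into necessity, where a violation of the radial condition at arbitrarily small scales is amplified into a motion of fixed size. Two known ideas enter. One is that many projections through small angles move a vector at almost no cost in norm, as in \cite{Hundal,KP}. The other is that a single convex function can store a sequence of convex sets at widely separated scales, as in the counterexamples of \cite{BP}.

\section{Main result}

Let $x=(x_1,\dots,x_k)$ with $x_i\in\R^m$, and consider
\begin{equation}\label{net}
\dot x_i\in-\partial g_i(x_i)-N_{C_i}(x_i)-\sum_{j\ne i}w_{ij}(t)\,v_{ij},
\end{equation}
where, for $i<j$,
$$
w_{ij}(t)=w_{ji}(t)\ge0,\qquad v_{ij}=-v_{ji}\in M_{ij,t}(x_i-x_j),\qquad M_{ij,t}\in\cM .
$$
An edge with $w_{ij}(t)=0$ is absent and imposes no condition. The background for the next two assumptions is in Section \ref{background}.

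\begin{assumption}\label{couplings}
$\cM$ is a nonempty family of maximal monotone mappings $M:\R^m\rightrightarrows\R^m$. Each satisfies $0\in M(0)$, and all have the same domain.
\end{assumption}

\begin{assumption}\label{local}
Each $g_i:\R^m\to\R$ is convex, each $C_i\subset\R^m$ is closed and convex, and $\bigcap_{i=1}^k\argmin_{C_i}g_i\neq\emptyset$.
\end{assumption}

The common domain serves only to let solutions continue across a change of coupling. A \emph{schedule} is any choice of the functions $t\mapsto w_{ij}(t)$ and $t\mapsto M_{ij,t}$. It is \emph{piecewise constant} if it changes finitely many times on each bounded interval. A \emph{complete solution} is a locally absolutely continuous function on $[0,\infty)$ that satisfies \eqref{net} almost everywhere.

Monotonicity gives $v\cdot z\ge0$ whenever $v\in M(z)$. The following condition asks that this dissipation control, locally, the component of $v$ along a fixed radius.

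\begin{definition}
$\cM$ satisfies the \emph{radial condition at} $a\in\R^m$ if there are a neighborhood $U$ of $a$ and $c\ge1$ such that
\begin{equation}\label{R}
v\cdot a\le c\,v\cdot z\qquad\text{for all } M\in\cM,\ z\in U,\ v\in M(z).
\end{equation}
It satisfies the \emph{radial condition} if it does so at every $a$.
\end{definition}

\begin{theorem}\label{main}
Under Assumption \ref{couplings}, the following are equivalent.
\begin{itemize}
\item[(a)] $\cM$ satisfies the radial condition.
\item[(b)] For every $k$, all local data satisfying Assumption \ref{local}, and every schedule, every complete solution to \eqref{net} converges, and $\lim x_i(t)\in\argmin_{C_i}g_i$ for each $i$.
\item[(c)] Every complete solution to \eqref{net} converges whenever $k=2$, $C_1=C_2=\R^m$, the $g_i$ are convex with Lipschitz gradients and are minimized at $0$, and the schedule is piecewise constant with dwell time at least $1$ and gain in $(0,1]$.
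\end{itemize}
\end{theorem}

For couplings given by seminorms, the radial condition determines the structure of the family.

\begin{definition}
A family $\cN$ of seminorms on $\R^m$ is of \emph{finite type} if there are $b_1,\dots,b_p\in\R^m$ and $C\ge1$ such that every $\nu\in\cN$ admits $\lambda_1,\dots,\lambda_p\ge0$ with
$$
\nu(z)\le\sum_{q=1}^p\lambda_q|b_q\cdot z|\le C\nu(z)\qquad\text{for all }z\in\R^m.
$$
A set $\cW$ of symmetric positive semidefinite matrices is of finite type if the seminorms $\sqrt{z\cdot Wz}$, $W\in\cW$, are. Equivalently, with other $\lambda_q$ and $C$,
$$
W\preceq\sum_{q=1}^p\lambda_qb_qb_q^\top\preceq CW .
$$
\end{definition}

Fix $r\ge1$ and let $\cM=\{\partial\nu^r\,|\,\nu\in\cN\}$. Matrix weights $M(z)=Wz$ correspond to $r=2$ and $\nu(z)^2=\frac12z\cdot Wz$. In this setting write $M_{ij,t}=\partial\nu_{ij,t}^r$, and admit only schedules for which $t\mapsto w_{ij}(t)\nu_{ij,t}(z)^r$ is locally integrable for every $z$. Define the subspaces
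$$
E_{ij}:=\Big\{z\in\R^m\ \Big|\ \int_0^\infty w_{ij}(t)\,\nu_{ij,t}(z)^r\,dt<\infty\Big\}
$$
and the set
$$
A:=\Big\{x\ \Big|\ x_i\in\argmin_{C_i}g_i\ \text{ for all } i,\quad x_i-x_j\in E_{ij}\ \text{ for all } i<j\Big\}.
$$
This set replaces the set of common minimizers of the modes that are active for an infinite time in \cite[Corollary 4.1]{GS}.

\begin{theorem}\label{rigid}
For a nonempty family $\cN$ of seminorms on $\R^m$ and $\cM=\{\partial\nu^r\,|\,\nu\in\cN\}$, the following are equivalent.
\begin{itemize}
\item[(a)] $\cN$ is of finite type.
\item[(b)] $\cM$ satisfies the radial condition.
\item[(c)] For every $k$, all local data satisfying Assumption \ref{local}, and every admitted schedule, every complete solution to \eqref{net} converges to a point of $A$.
\item[(d)] The conclusion of (c) holds for $k=2$, $g_i=0$, $C_i=\R^m$, and piecewise constant schedules.
\end{itemize}
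\end{theorem}

Let $CS:=\{x\,|\,x_1=\dots=x_k\}$. The agents \emph{reach consensus} if the solution converges to a point of $CS$.

\begin{corollary}\label{consensus}
Let $\cN$ be of finite type, let Assumption \ref{local} hold, and let the schedule be piecewise constant. The agents reach consensus from every initial time and every initial state in $C_1\times\dots\times C_k$ if and only if $A\subset CS$.
\end{corollary}

\begin{example}
Let $\cM$ consist of the subdifferentials of convex functions $f:\R^m\to\R$ minimized at $0$. Suppose that each $a$ has a neighborhood $U$ such that $f(a/2)\le f(z)$ for all these $f$ and all $z\in U$. Then
$$
v\cdot(a/2-z)\le f(a/2)-f(z)\le0\qquad\text{for }v\in\partial f(z),
$$
so \eqref{R} holds with $c=2$. This covers each of the following families:
\begin{itemize}
\item all such $f$ when $m=1$;
\item all convex nondecreasing functions of $\|z\|$;
\item for fixed $b_1,\dots,b_p$, all convex $f$ that are nondecreasing functions of $|b_1\cdot z|,\dots,|b_p\cdot z|$.
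\end{itemize}
The last family allows weighted $\ell_s$-norms and their powers, with weights and exponents that change in time without any bounds.
\end{example}

\begin{example}\label{threshold}
For $\gamma>0$, let $\cW_\gamma$ consist of the matrices $W_s$, $s\in[0,1]$, given by
$$
z\cdot W_sz=(z_2-sz_1)^2+s^\gamma z_1^2,\qquad z\in\R^2 .
$$
This set is compact, and $W_0$ is its only singular member. If $\gamma\le2$, the form is within a factor $3$ of $z_2^2+s^\gamma z_1^2$, so $\cW_\gamma$ is of finite type. If $\gamma>2$, take $a=(1,0)$, $z=(1,s)$, and $v=W_sz=(s^\gamma,0)$. The two products $v\cdot a$ and $v\cdot z$ agree at this point, but at $z=(1,s-s^{\gamma/2})$ one finds
$$
v\cdot a=s^{1+\gamma/2}+s^\gamma,\qquad v\cdot z=2s^\gamma .
$$
Letting $s\downarrow0$ shows that \eqref{R} fails. So the kernels of the weights do not decide convergence.
\end{example}

\begin{example}
A single closed convex coupling can violate the radial condition. On pairs $z=(u,Y)$, with $u\in\R^2$ and $Y$ a symmetric $2\times2$ matrix, let $f$ be the closure of the convex function $u\cdot Y^{-1}u$, $Y\succ0$. It is minimized at $0$. For $Y\succ0$ its gradient is $v=(2p,-pp^\top)$, where $p=Y^{-1}u$. Take
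$$
u=(1,\eps),\qquad p=(\eps^{-2},\eps^{-2}-\eps^{-3}),\qquad Y=\eps(uu^\top+nn^\top),
$$
with $n$ a unit vector orthogonal to $p$. Then $Y\succ0$, $Yp=u$, and $z\to a:=((1,0),0)$ as $\eps\downarrow0$. Since $v\cdot a=2\eps^{-2}$ and $v\cdot z=\eps^{-1}$, \eqref{R} fails. By Theorem \ref{main}, two agents with suitable smooth objectives and this fixed coupling can fail to converge when only the scalar gain varies.
\end{example}

\section{Proof of the main result}

\subsection{Auxiliary convergence result}

\begin{lemma}\label{aux}
Let $\phi:[0,\infty)\to\R^n$ be locally absolutely continuous, with $\dot\phi\cdot\phi\le0$ almost everywhere. Suppose that $a$ is a cluster point of $\phi(t)$ as $t\to\infty$, and that, for some neighborhood $U$ of $a$ and some $c\ge1$,
$$
-\dot\phi(t)\cdot a\le-c\,\dot\phi(t)\cdot\phi(t)\qquad\text{for almost all $t$ with }\phi(t)\in U .
$$
Then $\phi(t)\to a$.
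\end{lemma}

\begin{proof}
The norm $\|\phi(t)\|$ decreases to $\|a\|$. While $\phi\in U$,
$$
\frac d{dt}\|\phi-a\|^2\le-(c-1)\frac d{dt}\|\phi\|^2 .
$$
Hence, as long as $\phi([s,t])\subset U$,
$$
\|\phi(t)-a\|^2\le\|\phi(s)-a\|^2+(c-1)\big(\|\phi(s)\|^2-\|a\|^2\big).
$$
The right side tends to $0$ along a sequence $s\to\infty$. Given a closed ball in $U$ centered at $a$, choose $s$ so that the right side is less than its squared radius. By continuity, $\phi$ never leaves this ball after time $s$.
\end{proof}

\subsection{Monotone mappings background}\label{background}

The following facts are in \cite{Brezis,RW}. Let $M:\R^n\rightrightarrows\R^n$ be maximal monotone. Then $M^{-1}(0)$ is closed and the closure of $\dom M$ is convex. Adding a continuous monotone mapping $\R^n\to\R^n$ preserves maximal monotonicity. From each point of $\dom M$ there starts a unique Lipschitz solution to $\dot x\in-M(x)$ on $[0,\infty)$, and it remains in $\dom M$ \cite[Theorem 3.1]{Brezis}.

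The subdifferential $\partial f$ of a proper, lower semicontinuous, convex function is maximal monotone. For $g$ real-valued and convex and $C$ nonempty, closed, and convex, the sum $\partial g+N_C$ of the subdifferential and the normal cone is the subdifferential of $g$ restricted to $C$, and its domain is $C$. For a seminorm $\nu$, one has $v\in\partial\nu(z)$ exactly when $v\cdot z=\nu(z)$ and $v\cdot y\le\nu(y)$ for all $y$. Moreover, $\partial\nu^r(z)=r\nu(z)^{r-1}\partial\nu(z)$.

\begin{proposition}\label{single}
Let $M$ be maximal monotone with closed domain and $0\in M(0)$. Suppose that $v\in M(z)$ and $v\cdot z=0$ imply $0\in M(z)$. Then each $a$ has a neighborhood $U$ and constants $c\ge1$, $\kappa\ge0$, with $\kappa>0$ if $0\notin M(a)$, such that
$$
v\cdot a+\kappa\le c\,v\cdot z\qquad\text{for all }z\in U,\ v\in M(z).
$$
\end{proposition}

\begin{proof}
If $a\notin\dom M$, take $U$ disjoint from $\dom M$. If $0\in M(a)$, monotonicity gives the claim with $c=1$ and $\kappa=0$. In the remaining case, choose $\theta\in(0,1)$ with $0\notin M(\theta a)$. Since $\dom M$ is convex, there is $u\in M(\theta a)$, and $u\cdot a>0$ by hypothesis. For $z$ near $a$ and $v\in M(z)$,
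$$
v\cdot(z-\theta a)\ge u\cdot(z-\theta a)\ge\tfrac12(1-\theta)\,u\cdot a .
$$
Divide by $\theta$.
\end{proof}

The proposition applies to $\partial g+N_C$ when $0\in\argmin_Cg$, because in that case $v\cdot z\ge g(z)-g(0)\ge0$.

\subsection{Proof of Theorem \ref{main}}

\emph{(a) implies (b).} Translating all agents by the same vector, assume that $0$ is a common minimizer of the local data. For almost every $t$ there are $u_i\in\partial g_i(x_i)+N_{C_i}(x_i)$ such that, for every $y\in\R^{km}$,
\begin{equation}\label{pairing}
-\dot x\cdot y=\sum_iu_i\cdot y_i+\sum_{i<j}w_{ij}\,v_{ij}\cdot(y_i-y_j).
\end{equation}
For $y=x(t)$ every term is nonnegative. So $\|x(t)\|$ is nonincreasing, and there is a cluster point $\bar x$. Apply Proposition \ref{single} at each $\bar x_i$ and \eqref{R} at each $\bar x_i-\bar x_j$, and let $c$ be the largest of the constants. Then \eqref{pairing} gives $-\dot x\cdot\bar x\le-c\,\dot x\cdot x$ whenever $x(t)$ is near $\bar x$. By Lemma \ref{aux}, $x(t)\to\bar x$.

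By \eqref{pairing}, the nonnegative functions $g_i(x_i(t))-g_i(0)$ are bounded by $-\dot x\cdot x$, which is integrable on $[0,\infty)$. Hence $\bar x_i\in\argmin_{C_i}g_i$.

\medskip\noindent
That (b) implies (c) is clear.

\medskip\noindent
\emph{(c) implies (a).} Suppose that the radial condition fails at $a$. Then $a\ne0$, and after rescaling the state one may assume $\|a\|=1$. For every $\eps>0$ there are $M\in\cM$, $z$, and $v\in M(z)$ with
\begin{equation}\label{fail}
\|z-a\|\le\eps,\qquad 0\le v\cdot z<\eps\,v\cdot a .
\end{equation}
Replace $x_2$ by $-x_2$, and $g_2$ accordingly. The system for two agents becomes
\begin{equation}\label{two}
\dot x=-\nabla g(x)-w(t)(v,v),\qquad v\in M_t(x_1+x_2),
\end{equation}
where $g(x)=g_1(x_1)+g_2(x_2)$. The objectives and the schedule will be built so that a solution follows an oscillating sequence of targets. Put $n_0=20000$ and $\eps_n=2^{-n}/n_0$ for $n\ge1$.

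\smallskip
\emph{Step 1: the targets.} Let $(\alpha_1,\beta_1)=(\frac14,\frac14)$ and
$$
(\alpha_{n+1},\beta_{n+1})=(\alpha_n,\beta_n)+\delta_n(\beta_n,-\alpha_n),\qquad|\delta_n|=\frac1{n+n_0}.
$$
Each step rotates the vector through the angle $\arctan|\delta_n|$ and multiplies its length by $\sqrt{1+\delta_n^2}$. Since $\sum|\delta_n|=\infty$, the signs can be chosen so that the vector stays in the open first quadrant and its polar angle is infinitely often below $\pi/6$ and infinitely often above $\pi/3$. Since $\sum\delta_n^2\le1/n_0$, its length stays in $[\frac13,\frac12]$. Set
$$
\theta_n=\alpha_n+\beta_n\in(0,1),\qquad q_n=(\alpha_na,\beta_na),\qquad d_n=q_{n+1}-q_n .
$$
Then $d_n=\delta_n(\beta_na,-\alpha_na)$, so $d_n\cdot q_n=0$ and $\|d_n\|\le|\delta_n|$. The sequence $q_n$ has two cluster points at distance at least $1/6$.

\smallskip
\emph{Step 2: convex sets.} Let $\rho_0=1$. Using \eqref{fail}, choose recursively $M_n$, $z_n=a+y_n$, $v_n\in M_n(z_n)$, and then $\rho_n\in(0,\rho_{n-1}]$, so that, with $u_n:=v_n/(v_n\cdot a)$,
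$$
\|y_n\|\le\min\{\eps_n,\rho_{n-1}\},\qquad0\le u_n\cdot z_n\le\eps_n,\qquad\rho_n\|u_n\|\le\eps_n .
$$
Since $u_n\cdot a=1$, also $u_n\cdot y_n\ge-1$ and $\rho_n\le\eps_n$. Define
$$
h_n(x)=u_n\cdot(x_1+x_2-z_n),\qquad
p_n=\begin{cases}q_n+\theta_n(y_n,0)&\text{if }\delta_n>0,\\ q_n+\theta_n(0,y_n)&\text{if }\delta_n<0.\end{cases}
$$
The two components $p_{n,1},p_{n,2}$ of $p_n$ add up to $\theta_nz_n$. With $\mathbb B$ the closed unit ball in $\R^m$, let
$$
T_{n,i}=\conv\{0,a,p_{n,i}\},\qquad G_{n,i}=T_{n,i}+\rho_n\mathbb B,\qquad G_n=G_{n,1}\times G_{n,2}.
$$
Every $q_n$ lies in every $T_{l,1}\times T_{l,2}$, and $\|p_n-q_n\|\le\|y_n\|$. Therefore
\begin{equation}\label{nested}
p_n\in G_l\ \text{ for } l\le n,\qquad\dist(p_n,G_l)\le1\ \text{ for }l>n .
\end{equation}
The key property of these sets is
\begin{equation}\label{key}
\dist(x,G_n)\le\rho_n\ \text{ and }\ h_n(x)\le\eps_n\quad\Longrightarrow\quad x\cdot d_n\ge-11\eps_n .
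\end{equation}
To prove it, let $\delta_n>0$; the other case is symmetric. Choose $\tilde x_i\in T_{n,i}$ with $\|x_i-\tilde x_i\|\le2\rho_n$. Then $h_n(\tilde x)\le5\eps_n$. Write
$$
\tilde x=(s_1a+\lambda\theta_ny_n,\ s_2a),\qquad\text{with }\lambda\in[0,1]\text{ and }s_1\ge\lambda\alpha_n .
$$
It follows that
$$
5\eps_n\ge h_n(\tilde x)\ge s_1+s_2-\lambda\theta_n-\eps_n\ge s_2-\frac{\beta_n}{\alpha_n}s_1-\eps_n .
$$
Thus $(s_1a,s_2a)\cdot d_n=\delta_n(\beta_ns_1-\alpha_ns_2)\ge-6\eps_n$. As $\|x-(s_1a,s_2a)\|\le5\eps_n$ and $\|d_n\|\le1$, \eqref{key} follows.

\smallskip
\emph{Step 3: objectives and gains.} Let $H_n$ bound $|h_n|$ on the unit ball of $\R^{2m}$, and let $c_1=1$. Given $c_n>0$, choose $\gamma_n>0$ so small that
\begin{equation}\label{gamma}
\gamma_n(1+H_n)\le\min\{c_n\rho_n^2,\eps_n\},\qquad w_n:=\frac{\gamma_n}{\theta_n\,v_n\cdot a}\le1 .
\end{equation}
Put $\eta_n=\gamma_n\eps_n/2$ and $c_{n+1}=\frac12\min\{c_n,\eta_n\}$, and define
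$$
g_i(x_i)=\sum_{n=1}^\infty c_n\dist(x_i,G_{n,i})^2,\qquad i=1,2 .
$$
These functions are convex and nonnegative, vanish at $0$, and have Lipschitz gradients. By \eqref{nested}, $g(p_n)\le\sum_{l>n}c_l\le\eta_n$.

\smallskip
\emph{Step 4: the solution.} The closure of the common domain is convex and contains $0$ and $a$. So there is $x(0)$ with $x_1(0)+x_2(0)$ in the domain and $\|x(0)-q_1\|^2\le1/n_0$. Let $t_1=0$. During stage $n$, which starts at time $t_n$, use the coupling $M_n$ and the gain $w_n$.

In the orthogonal coordinates $(x_1\pm x_2)/\sqrt2$, the coupling term of \eqref{two} is the product of a rescaled $M_n$ and the zero mapping, so it is maximal monotone. Hence the solution exists throughout the stage and $x_1+x_2$ stays in the common domain. Its norm is nonincreasing, so $\|x(t)\|\le1$.

For $z=x_1+x_2$ and $v\in M_n(z)$, monotonicity gives
$$
v\cdot(z-\theta_nz_n)=\theta_n\,v\cdot(z-z_n)+(1-\theta_n)\,v\cdot z\ge\theta_n\,v_n\cdot(z-z_n).
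$$
Together with the convexity of $g$, this yields, during stage $n$,
\begin{equation}\label{decrease}
\frac d{dt}\frac12\|x-p_n\|^2\le\eta_n-\big(g(x)+\gamma_nh_n(x)\big).
\end{equation}
End the stage at the first time $t_{n+1}\ge t_n+1$ at which $g(x)+\gamma_nh_n(x)\le2\eta_n$. This time is finite, since otherwise the right side of \eqref{decrease} would stay below $-\eta_n$. By \eqref{gamma}, that right side is at most $\eps_n$ on $[t_n,t_n+1]$. It is negative during the rest of the stage. Hence
\begin{equation}\label{stage}
\|x(t_{n+1})-p_n\|^2\le\|x(t_n)-p_n\|^2+2\eps_n .
\end{equation}
At $x=x(t_{n+1})$, the stopping rule gives $h_n(x)\le2\eta_n/\gamma_n=\eps_n$ and
$$
c_n\dist(x,G_n)^2\le g(x)\le2\eta_n+\gamma_nH_n\le c_n\rho_n^2 .
$$
So \eqref{key} applies, and
$$
\|x-q_{n+1}\|^2=\|x-q_n\|^2-2x\cdot d_n+\|d_n\|^2\le\|x-q_n\|^2+22\eps_n+\delta_n^2 .
$$
Replacing $p_n$ by $q_n$ changes each squared distance in \eqref{stage} by at most $4\eps_n$. Altogether,
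$$
\|x(t_{n+1})-q_{n+1}\|^2\le\|x(t_n)-q_n\|^2+32\eps_n+\delta_n^2 .
$$
Summing gives $\|x(t_n)-q_n\|^2\le34/n_0<18^{-2}$ for every $n$. Since $q_n$ has two cluster points at distance at least $1/6$, the complete solution $x$ does not converge. This contradicts (c). \qed

\subsection{Proof of Theorem \ref{rigid} and Corollary \ref{consensus}}

Each of (a)--(d) will be shown to be equivalent to the following property.
\begin{itemize}
\item[(H)] Every $a\in\R^m$ has a neighborhood $U$ and a constant $c\ge1$ such that $\nu(a)\le c\,\nu(z)$ for all $\nu\in\cN$ and $z\in U$.
\end{itemize}

\emph{(a) is equivalent to (H).} For $z$ near $a$ one has $|b_q\cdot a|\le2|b_q\cdot z|$ for all $q$, so (a) implies (H).

The converse is proved by induction on $m$, the case $m=0$ being trivial. Cover the unit sphere by finitely many neighborhoods $U_l$ from (H), belonging to unit vectors $a_l$, and let $c$ be the largest of their constants. Given $\nu$, a minimizer of $\nu$ on the sphere lies in some $U_l$. Then $\nu(a_l)\|z\|\le c\,\nu(z)$ for all $z$. With $\pi_l$ the orthogonal projection onto $a_l^\perp$, the triangle inequality gives
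$$
\nu(z)\le\nu(a_l)|a_l\cdot z|+\nu(\pi_lz)\le(1+2c)\,\nu(z).
$$
The restrictions of $\cN$ to $a_l^\perp$ satisfy (H), so they are of finite type, with vectors taken in $a_l^\perp$. These vectors, over all $l$, together with the $a_l$, show that $\cN$ is of finite type.

\smallskip
\emph{(b) is equivalent to (H).} If (H) holds, $z\in U$, and $v\in\partial\nu(z)$, then
$$
v\cdot a\le\nu(a)\le c\,\nu(z)=c\,v\cdot z .
$$
Elements of $\partial\nu^r(z)$ are nonnegative multiples of such $v$, so (b) holds.

Conversely, let \eqref{R} hold on a ball $U$ centered at $a$. Fix $z\in U$ and $\nu\in\cN$, and let $\psi(s)=\nu(z+sa)$. Let $s>0$ be a point of differentiability of $\psi$. If $\psi(s)=0$, then $\psi'(s)=0$. Otherwise, put $z_s=(z+sa)/(1+s)\in U$ and take $v\in\partial\nu(z_s)=\partial\nu(z+sa)$. A positive multiple of $v$ lies in $\partial\nu^r(z_s)$, so
$$
\psi'(s)=v\cdot a\le c\,\nu(z_s)\le c\,\psi(s).
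$$
Thus $\psi(1)\le e^c\psi(0)$, and $\nu(a)\le\nu(z+a)+\nu(z)\le(1+e^c)\nu(z)$.

\smallskip
\emph{(H) implies (c).} By (b) and Theorem \ref{main}, $x(t)\to\bar x$ with $\bar x_i\in\argmin_{C_i}g_i$. For large $t$, \eqref{pairing} and (H) give
$$
-\dot x\cdot x\ge w_{ij}\,\nu_{ij,t}(x_i-x_j)^r\ge c^{-r}w_{ij}\,\nu_{ij,t}(\bar x_i-\bar x_j)^r ,
$$
where a common minimizer is again placed at $0$. The left side is integrable, so $\bar x\in A$. That (c) implies (d) is clear.

\smallskip
\emph{(d) implies (H).} If (H) fails at $a$, choose $\nu_n$ and $z_n$ with $\|z_n-a\|\le2^{-n}$ and $\nu_n(z_n)<4^{-n}\nu_n(a)$. Keep the edge absent until an integer time $N$. On $[n,n+1)$, for $n\ge N$, use $\nu_n$ with the gain $\nu_n(a)^{-r}$. The subspace $E_{12}$ does not depend on $N$ and does not contain $a$.

Let $z=x_1-x_2$ start at $a$. On $[n,n+1)$, the subgradient inequality gives $\frac d{dt}\frac12\|z-z_n\|^2\le2\cdot4^{-n}$. Hence
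$$
\|z(n+1)-a\|\le\|z(n)-a\|+2^{2-n}.
$$
Any limit of $z$ is therefore within $2^{3-N}$ of $a$. For large $N$ it lies outside $E_{12}$, contrary to (d). \qed

\medskip
In Corollary \ref{consensus}, sufficiency follows from (c). For necessity, let $\bar x\in A\setminus CS$, and consider the solution with $x(T)=\bar x$, which exists by Section \ref{background}. The subgradient inequality gives, for $t\ge T$,
$$
\frac12\|x(t)-\bar x\|^2\le\sum_{i<j}\int_T^\infty w_{ij}(s)\,\nu_{ij,s}(\bar x_i-\bar x_j)^r\,ds .
$$
For large $T$, this keeps the solution away from $CS$. \qed

\section{Extensions}

\subsection{Linear protocols without local objectives}

The local objectives in the proof of Theorem \ref{main} were tailored to $\cM$. For semialgebraic sets of matrix weights, such as those described by linear matrix inequalities, a third agent can take their place. Consider
\begin{equation}\label{lin}
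\dot x_i=\sum_{j\ne i}w_{ij}(t)\,W_{ij}(t)(x_j-x_i),\qquad W_{ij}(t)=W_{ji}(t)\in\cW .
\end{equation}

\begin{theorem}\label{linear}
Let $\cW$ be a nonempty semialgebraic set of symmetric positive semidefinite $m\times m$ matrices. The following are equivalent.
\begin{itemize}
\item[(a)] $\cW$ is of finite type.
\item[(b)] For every $k$ and every schedule, every complete solution to \eqref{lin} converges.
\item[(c)] For $k=3$ and every piecewise constant schedule with dwell time at least $1$ and gains in $[0,1]$, every complete solution to \eqref{lin} converges.
\end{itemize}
If $\cW$ is described by polynomials with rational coefficients, these properties are decidable.
\end{theorem}

For three agents, call $L$ a \emph{Laplacian} if $x\cdot Lx=\sum_{i<j}w_{ij}\,(x_i-x_j)\cdot W_{ij}(x_i-x_j)$ for some $w_{ij}\ge0$ and $W_{ij}\in\cW$. Each $e^{-L}$ is a transition matrix of \eqref{lin} over an interval of length at least $1$, with constant gains in $[0,1]$. Call a subspace $K\subset\R^{3m}$ \emph{attainable} if the orthogonal projection onto $K$ is a limit of matrices $e^{-L}$.

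\begin{lemma}\label{attain}
Let $L_n$ be Laplacians and let $K$ be a subspace. Suppose that
\begin{itemize}
\item[(i)] each $x\in K$ is the limit of points $x^n$ with $x^n\cdot L_nx^n$ bounded;
\item[(ii)] if, along a subsequence, $x^n\to x$ and $x^n\cdot L_nx^n$ is bounded, then $x\in K$.
\end{itemize}
Then $K$ is attainable.
\end{lemma}

\begin{proof}
Pass to a subsequence along which orthonormal eigenbases of $L_n$ converge and each eigenvalue either is bounded or tends to infinity. Let $K'$ be spanned by the limits of the eigenvectors with bounded eigenvalues. Then $K\subset K'$ by (i), and $K'\subset K$ by (ii). If $h_n\downarrow0$ slowly enough, $e^{-h_nL_n}$ tends to the projection onto $K'$.
\end{proof}

\begin{lemma}\label{drag}
If there is a nonconstant Lipschitz path of orthogonal projections onto attainable subspaces, then (c) of Theorem \ref{linear} fails.
\end{lemma}

\begin{proof}
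Write the path as $\Pi_\tau$, $\tau\in[0,1]$, with ranges $K_\tau$, Lipschitz constant $\ell$, and $\Pi_0\ne\Pi_1$. The ranks are equal, so some unit vector $x^0\in K_0$ has $d:=\dist(x^0,K_1)>0$. Let $B_N=\Pi_1\Pi_{(N-1)/N}\cdots\Pi_{1/N}\Pi_0$. For $y\in K_\tau$,
$$
\|\Pi_{\tau+1/N}\,y\|^2=\|y\|^2-\|(\Pi_\tau-\Pi_{\tau+1/N})y\|^2\ge(1-\ell^2/N^2)\|y\|^2 .
$$
Hence $\|B_Nx^0\|\to1$, and $\|B_N^\top B_Nx^0-x^0\|^2\le2-2\|B_Nx^0\|^2\to0$.

Both $B_N$ and $B_N^\top$ are products of projections from the path. So there are finite products $\Phi_n$, $\Phi_n'$ of matrices $e^{-L}$ with
$$
\dist(\Phi_nx^0,K_1)\le2^{-n}d/4,\qquad\|\Phi_n'\Phi_nx^0-x^0\|\le2^{-n}d/4 .
$$
Start at $x^0$ and apply $\Phi_1,\Phi_1',\Phi_2,\Phi_2',\dots$ in turn. These maps are nonexpansive, so the solution is within $d/4$ of $K_1$ after each $\Phi_n$ and within $d/4$ of $x^0$ after each $\Phi_n'$. It does not converge.
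\end{proof}

\begin{proof}[Proof of Theorem \ref{linear}]
Theorems \ref{main} and \ref{rigid} show that (a) implies (b), and (b) clearly implies (c). Property (H) for $\cW$ is a first-order sentence over the reals, so decidability follows from the Tarski--Seidenberg theorem \cite{BCR}. It remains to assume that (H) fails, at a point $a$, and to find a path as in Lemma \ref{drag}. Below, $\asymp$ denotes equivalence up to factors that are uniform for small $s>0$.

\smallskip
\emph{Step 1: an analytic curve of weights.} By semialgebraic selection, there are semialgebraic functions $z(s)$ and $W(s)\in\cW$ with $z(s)\to a$ as $s\downarrow0$ and
$$
z(s)\cdot W(s)z(s)<s\;a\cdot W(s)a .
$$
So no tail $\{W(s)\,|\,0<s<s_0\}$ is of finite type. A semialgebraic function of one variable has a convergent Puiseux expansion at $0$; see \cite{BCR} for both facts. Substitute a power of $s$ for $s$, and multiply $W(s)$ by a power of $s$, which the gains can absorb. Then $W$ is analytic at $0$. By Rellich's theorem \cite[Section II.6]{Kato}, it has analytic eigenvalues and analytic orthonormal eigenvectors $e_l(s)$.

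For small $s>0$, the projection onto $\ker W(s)$ is therefore analytic. Suppose that it is not constant. Using one edge, with gain tending to infinity, shows that each subspace $\{x\,|\,x_1-x_2\in\ker W(s)\}$ is attainable, and Lemma \ref{drag} applies. If it is constant, restrict the agents to the orthogonal complement of the kernel; the tails are still not of finite type.

Thus one may assume $W(s)\succ0$. After substituting $s^2$ for $s$, the eigenvalues are $\asymp s^{2\alpha_l}$ with integers $\alpha_l\ge0$. Let $Q(s)$ have rows $e_l(s)^\top$, and let $S(s)=\operatorname{diag}(s^{\alpha_l})$. Then
$$
\|z\|_s:=\sqrt{z\cdot W(s)z}\asymp\|S(s)Q(s)z\| .
$$

\smallskip
\emph{Step 2: comparing nearby weights.} With $\bar\alpha=\max_l\alpha_l$, there is a convergent expansion
$$
T(s,h):=S(s)Q(s)Q(s+h)^\top S(s)^{-1}=I+\sum_{j\ge1}\ \sum_{n\ge-\bar\alpha}h^js^n\,T_{jn}.
$$
Let $J$ be the finite set of pairs $(j,n)$ with $T_{jn}\neq0$ and $j+n<0$. For small $s$ and $|h|\le s$, the terms outside $J$ have a bounded sum.

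If $J$ were empty, $T(s,-s)$ would be bounded. Its determinant has absolute value $1$, so its inverse would be bounded too. This would give
$$
\|z\|_s\asymp\|T(s,-s)S(s)Q(0)z\|\asymp\|S(s)Q(0)z\| ,
$$
and a tail would be of finite type, with the vectors $e_l(0)$. So $J\ne\emptyset$.

Choose $\theta>1$ such that the numbers $n+\theta j$, $(j,n)\in J$, are distinct and negative. Let $-\rho$ be the least of them, attained at $(j,n)$, and put $\bar T=T_{jn}$. There is $\delta\in(0,1]$ such that, for each fixed $c>0$,
\begin{equation}\label{leading}
s^\rho\,T(s,cs^\theta)=c^j\,\bar T+O(s^\delta).
\end{equation}
Let $\bar T_l$ be the columns of $\bar T$, and let $\alpha$ be the least $\alpha_l$ with $\bar T_l\ne0$. Define
$$
Z=\operatorname{span}\{e_l(0)\,|\,\alpha_l\ge\alpha\},\qquad Bz=\sum_{l:\,\alpha_l=\alpha}(e_l(0)\cdot z)\,\bar T_l .
$$
Then $B$ is not zero on $Z$.

\smallskip
\emph{Step 3: the triangle.} Write $z_1=x_1-x_2$ and $z_2=x_2-x_3$. The claim is that, for each $\tau\in[1,2]$, the subspace
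$$
K_\tau=\{x\,|\,z_1,z_2\in Z,\ B(z_1+\tau z_2)=0\}
$$
is attainable. Let $s_1=s+s^\theta$ and $s_2=s+\tau^{1/j}s^\theta$, and define the Laplacian $L_s$ by
$$
x\cdot L_sx=s^{-2\alpha}\Big(\|z_1\|_{s_1}^2+\|z_2\|_{s_2}^2+s^{2\rho-\delta}\|z_1+z_2\|_s^2\Big).
$$
Put
$$
\xi_i=s^{-\alpha}S(s)Q(s_i)z_i\quad(i=1,2),\qquad\xi_3=s^{\rho-\alpha}S(s)Q(s)(z_1+z_2).
$$
Since $s_i/s\to1$,
\begin{equation}\label{energy}
x\cdot L_sx\asymp\|\xi_1\|^2+\|\xi_2\|^2+s^{-\delta}\|\xi_3\|^2 .
\end{equation}
Also $\xi_3=s^\rho T(s,s_1-s)\xi_1+s^\rho T(s,s_2-s)\xi_2$, so by \eqref{leading},
\begin{equation}\label{relation}
\xi_3=\bar T(\xi_1+\tau\xi_2)+O(s^\delta)\big(\|\xi_1\|+\|\xi_2\|\big).
\end{equation}

To check (ii) of Lemma \ref{attain}, let $x^s\to x$ along a sequence $s\downarrow0$, with \eqref{energy} bounded. For $i=1,2$, the $l$-th coordinate of $\xi_i$ is $s^{\alpha_l-\alpha}\,e_l(s_i)\cdot z_i^s$. If $\alpha_l<\alpha$, its boundedness forces $e_l(0)\cdot z_i=0$; hence $z_i\in Z$. For these $l$, moreover, $\bar T_l=0$. If $\alpha_l>\alpha$, the coordinate tends to $0$. So $\bar T\xi_i\to Bz_i$. Since $\xi_3\to0$, \eqref{relation} gives $x\in K_\tau$.

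To check (i), let $x\in K_\tau$. Define $x^s$ by keeping $x_1$ and replacing $z_i$ with $Q(s_i)^\top Q(0)z_i$. Then $x^s\to x$. The vectors $\xi_i=s^{-\alpha}S(s)Q(0)z_i$ are bounded, and $\bar T\xi_i=Bz_i+O(s)$. By \eqref{relation}, $\xi_3=O(s^\delta)$, so \eqref{energy} is bounded. This proves the claim.

The subspaces $K_\tau$ are kernels of matrices of constant rank that depend affinely on $\tau$, so their projections depend smoothly on $\tau$. Take $z\in Z$ with $Bz\ne0$. A point with $(z_1,z_2)=(-\tau z,z)$ lies in $K_{\tau'}$ only for $\tau'=\tau$. The path is thus nonconstant, and Lemma \ref{drag} finishes the proof.
\end{proof}

\begin{example}
Three agents cannot be replaced by two. The set $\cW_4$ of Example \ref{threshold} is semialgebraic and not of finite type, so some solution to \eqref{lin} with $k=3$ does not converge. For $k=2$, the sum $x_1+x_2$ is constant, and $z=x_1-x_2$ satisfies $\dot z=-2w(t)W_{s(t)}z$.

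Suppose that $z(t)$ has a cluster point $a=(a_1,a_2)$ with $a_2\ne0$. Then $a\cdot W_sa>0$ for all $s\in[0,1]$. By compactness, the radial condition holds at $a$, and Lemma \ref{aux} gives convergence. Otherwise, all cluster points lie on the first axis and have the same norm. They form a connected set, so there is only one.
\end{example}

\subsection{Finitely many maximal monotone modes}

Lemma \ref{aux} does not need the network structure. It gives the following extension of \cite[Theorem 2.4]{GS}, in which solutions are not assumed to be uniformly continuous.

\begin{corollary}\label{modes}
Let $M_1,\dots,M_p:\R^n\rightrightarrows\R^n$ be maximal monotone, with closed domains and a common zero $\xi$. Suppose that $v\in M_q(x)$ and $v\cdot(x-\xi)=0$ imply $0\in M_q(x)$. Then, for every measurable $\sigma:[0,\infty)\to\{1,\dots,p\}$, every complete solution to $\dot x\in-M_{\sigma(t)}(x)$ converges. Its limit is a zero of each $M_q$ that is active for an infinite total time.
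\end{corollary}

\begin{proof}
Take $\xi=0$. The solution is bounded, so it has a cluster point $a$. Apply Proposition \ref{single} to each $M_q$ at $a$, and let $c$ be the largest of the constants. Lemma \ref{aux} gives $x(t)\to a$. The bounded function $\frac c2\|x\|^2-a\cdot x$ is eventually nonincreasing along the solution, and it decreases at a rate bounded away from zero while a mode with $0\notin M_q(a)$ is active. Such a mode is active for a finite total time.
\end{proof}

The hypothesis of Corollary \ref{modes} is the demipositivity of \cite{Bruck}, required at a \emph{common} zero. It is not enough that each mode be demipositive with respect to some zero of its own. The next example shows this, and hence that Theorem 4.5 in the arXiv version of \cite{GS} needs an additional hypothesis.

\begin{example}
Let $R$ be the counterclockwise quarter turn of $\R^2$, and let $P_1,\dots,P_4$ be the closed quadrants. Since $Rx\cdot y\ge0$ for $x\in P_1$ and $y\in P_2$, the set
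$$
\{(x,-Rx)\,|\,x\in P_1\}\cup\{(y,0)\,|\,y\in P_2\}
$$
is monotone. Let $M_1$ be a maximal monotone extension of it. If $a$ is interior to $P_2$, $v\in M_1(x)$, and $v\cdot(x-a)=0$, then $v\cdot(a-y)\ge0$ for all $y\in P_2$, so $v=0$. Thus $M_1$ is demipositive, and so are its rotations $M_{q+1}=R^qM_1R^{-q}$, $q=1,2,3$. All four vanish at the origin. Yet $(\cos t,\sin t)$ is a solution for the periodic signal that selects $M_q$ while this point is in $P_q$.
\end{example}

\begin{thebibliography}{99}

\bibitem{BCR} J. Bochnak, M. Coste, and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem{BP} J. Bolte and E. Pauwels. Curiosities and counterexamples in smooth convex optimization. \emph{Math. Program.}, 195:553--603, 2022.

\bibitem{Brezis} H. Br\'ezis. \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}. North-Holland, 1973.

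\bibitem{Bruck} R. E. Bruck. Asymptotic convergence of nonlinear contraction semigroups in Hilbert space. \emph{J. Funct. Anal.}, 18:15--26, 1975.

\bibitem{CZZ} L. Cao, Y. Zheng, and Q. Zhou. A necessary and sufficient condition for consensus of continuous-time agents over undirected time-varying networks. \emph{IEEE Trans. Automat. Control}, 56:1915--1920, 2011.

\bibitem{GS} R. Goebel and R. Sanfelice. A unifying convex analysis and switching system approach to consensus with undirected communication graphs. arXiv:1808.00989, 2018.

\bibitem{GT} C. S. G\"unt\"urk and N. T. Thao. Unrestricted (random) products of projections in Hilbert space: regularity, absolute convergence of trajectories and statistics of displacements. \emph{Pure Appl. Funct. Anal.}, 8:519--532, 2023.

\bibitem{HT} J. M. Hendrickx and J. N. Tsitsiklis. Convergence of type-symmetric and cut-balanced consensus seeking systems. \emph{IEEE Trans. Automat. Control}, 58:214--218, 2013.

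\bibitem{Hundal} H. S. Hundal. An alternating projection that does not converge in norm. \emph{Nonlinear Anal.}, 57:35--61, 2004.

\bibitem{Kato} T. Kato. \emph{Perturbation Theory for Linear Operators}. Springer, second edition, 1976.

\bibitem{KP} E. Kopeck\'a and A. Paszkiewicz. Strange products of projections. \emph{Israel J. Math.}, 219:271--286, 2017.

\bibitem{Moreau} L. Moreau. Stability of multiagent systems with time-dependent communication links. \emph{IEEE Trans. Automat. Control}, 50:169--182, 2005.

\bibitem{Pan1} L. Pan, H. Shao, M. Mesbahi, Y. Xi, and D. Li. Consensus on matrix-weighted time-varying networks. arXiv:2001.11179, 2020.

\bibitem{Pan2} L. Pan, H. Shao, M. Mesbahi, D. Li, and Y. Xi. Cluster consensus on matrix-weighted switching networks. arXiv:2107.09292, 2021.

\bibitem{RW} R. T. Rockafellar and R. J-B Wets. \emph{Variational Analysis}. Springer, 1998.

\bibitem{SJH} G. Shi, K. H. Johansson, and Y. Hong. Reaching an optimal consensus: dynamical systems that compute intersections of convex sets. \emph{IEEE Trans. Automat. Control}, 58:610--622, 2013.

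\bibitem{SPJ} G. Shi, A. Proutiere, and K. H. Johansson. Network synchronization with convexity. \emph{SIAM J. Control Optim.}, 53:3562--3583, 2015.

\bibitem{TN} B. Touri and A. Nedi\'c. On ergodicity, infinite flow, and consensus in random models. \emph{IEEE Trans. Automat. Control}, 56:1593--1605, 2011.

\bibitem{Trinh} M. H. Trinh, C. V. Nguyen, Y.-H. Lim, and H.-S. Ahn. Matrix-weighted consensus and its applications. \emph{Automatica}, 89:415--419, 2018.

\end{thebibliography}

\end{document}
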